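# Minimax-Optimal Sparsification for Convex Federated Learning under Heterogeneous Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning often ask for different levels of differential privacy. Existing methods give each client a sampling ratio or a weight, and some also sparsify the updates of stricter clients, but the best use of the budgets has been unclear. We settle this question for convex losses on a Euclidean ball, when clients are drawn i.i.d. and each layer of the model has a known gradient bound. For all budgets, layer sizes and bounds, we determine the minimax excess risk under client-level Gaussian differential privacy up to a universal constant. The optimal algorithm, NestFed, forms at most $\log_2 n$ groups from the $n$ clients. The strictest group goes first, and stricter groups release fewer coordinates. NestFed needs a trusted aggregator in each group. For mean estimation, and for generalized linear models of bounded smoothness, secure aggregation suffices. The gain can be polynomial. On a two-layer problem with all budgets at most 1, the optimal risk is $\Theta(n^{-1/2})$, whereas subsampling the clients according to their budgets and then running any algorithm with a common budget gives $\Omega(n^{-1/3})$.

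## I. Introduction

Federated learning (FL) trains one model on data held by many clients. Client-level differential privacy (DP) limits what training reveals about any one client's dataset [2]. When clients choose different privacy budgets, enforcing the smallest budget for everyone wastes the others.

The usual remedy assigns one number to each client: a sampling ratio, a clipping threshold or a weight [3], [4]. Xu, Hu and Kotevska [1] group clients by budget and optimize the sampling ratios against a convergence bound. They also sparsify each group's noisy update and argue that stricter groups should keep fewer coordinates. Their analysis gives upper bounds only, and sparsification adds less than one point of accuracy in their experiments. This leaves open how accurate any method can be, and whether sparsification should depend on the budget.

Existing lower bounds might suggest that it need not. One weight per client is optimal for a scalar mean [6]. For general Lipschitz convex losses with public and private clients, one can do essentially no better than discarding the private clients or treating everyone as private [9], [10]. These results, however, describe gradients by a single norm bound.

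The answer changes when gradients have different scales in different layers. A small layer with large gradients is limited by sampling error, so it needs many clients but little budget. A large layer with small gradients is limited by DP noise, so it needs much budget but few clients. Strict clients should therefore work on the first layer and lenient clients on the second. We turn this observation into a characterization, with the following contributions.

- **The minimax rate.** Sort the budgets as $\mu_1\ge\dots\ge\mu_n$, and let layer $b$ have dimension $d_b$ and known gradient bound $L_b$. For i.i.d. clients and convex losses on a ball of radius $D$, the minimax excess risk under Gaussian DP lies between $DR/12$ and $160DR$, where
$$R^2=\min_I\Big\{\sum_b \frac{L_b^2}{I_b}\ :\ \sum_b d_b(I_b-t)_+\le\Big(\sum_{i\ge t}\mu_i\Big)^2\ \text{ for } t=1,\dots,n+1\Big\}.$$
No smoothness is assumed, and the lower bound holds even for a trusted curator (Theorems 1 and 4).
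- **Optimal groups and sparsification levels.** NestFed attains this rate using group aggregators. A simpler method, BandFed, attains it with secure aggregation alone for mean estimation and for generalized linear models of bounded smoothness (Theorem 2).
- **Polynomial separations.** With only two layers, subsampling to a common budget can be polynomially suboptimal. So can both standard ways of using public clients (Theorem 5).

Section II fixes the setting and Section III discusses earlier work. Section IV gives the lower bound. Sections V and VI present BandFed and NestFed. Section VII compares the optimal rate with baselines, and Section VIII concludes. Proofs are in the appendices.

## II. System Settings and Preliminaries

### A. Attack Model

The server and the clients follow the protocol but may pool what they see. None of our guarantees uses amplification by sampling, so the server may know who participates. We use two ideal primitives.

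- With *secure aggregation* [16], the server learns only the sum of each group's messages. It may collude with up to half of each group.
- With a *group aggregator*, a trusted party computes a randomized function of the group's data and reveals only its value. The server may know the data of every client except the target.

After discretization, generic multiparty computation can emulate an aggregator under an honest majority [17]. We do not analyze that emulation.

### B. Learning Problem

Client $i\in[n]$ holds a local dataset $x_i$. The $x_i$ are drawn independently from an unknown population $P$. Thus local objectives differ, but budgets are unrelated to data. The goal is to minimize $F(\theta)=\mathbb E_{x\sim P}f(\theta;x)$ over $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$. The *excess risk* of an output $\hat\theta\in\Theta$ is $\mathbb EF(\hat\theta)-\min_\Theta F$. We place no limit on rounds or participation.

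The coordinates are partitioned into layers $b\in[B]$ of sizes $d_b$.

**Assumption 1 (Convexity and Layer-wise Bounds).** Each $f(\cdot;x)$ is convex, and there are known $L_b>0$ such that
$$|f(\theta;x)-f(\theta';x)|\le\sum_b L_b\|\theta_b-\theta'_b\|\qquad\text{for all }\theta,\theta'\in\Theta .$$

One layer gives the usual Lipschitz class, and layers of size one give coordinate-wise bounds. We normalize $f(0;x)=0$. We write $\|L\|^2=\sum_bL_b^2$ and $\|v\|_H^2=v^\top Hv$. A subscript that is a set of layers denotes restriction to those layers.

### C. Differential Privacy

**Definition 1 (Heterogeneous Gaussian DP, after [18]).** An algorithm is $\boldsymbol\mu$-GDP if, for every $i$ and all inputs differing only in $x_i$, the two output distributions are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu_i,1)$.

The budgets are public and sorted as $\infty\ge\mu_1\ge\dots\ge\mu_n>0$. A client with $\mu_i=\infty$ is *public*. We assume $n\ge2$ and put $E_t=\sum_{i\ge t}\mu_i$, so that $E_{n+1}=0$.

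We use the following facts [18], [19].

- Adding $\mathcal N(0,\Sigma)$ to a statistic of sensitivity $\mu$ in $\|\cdot\|_{\Sigma^{-1}}$ is $\mu$-GDP.
- Squared GDP parameters add under adaptive composition.
- $\mu$-GDP bounds the Kullback–Leibler (KL) divergence between neighboring outputs by $\mu^2/2$. It also implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP.

## III. Related Work

### A. Private Learning with a Common Budget

For one layer and one budget $\epsilon$, the optimal risk has order $DL\big(n^{-1/2}+\sqrt{d\log(1/\delta)}/(n\epsilon)\big)$ [11], [12]. Noise shaped to unequal coordinate scales improves this rate for optimization [13] and for mean estimation [14]. Decaying gradient scales also give dimension-free bounds for DP-SGD [15]. In these works all clients play the same role.

### B. Private Learning with Heterogeneous Budgets

Jorgensen et al. [3] subsample users and then apply a common budget. Boenisch et al. [4] individualize sampling ratios or clipping thresholds. The closest algorithmic ideas to ours are the per-group sparsification of [1] and Projected Federated Averaging [5], which projects the updates of strict clients onto a subspace learned from lenient clients. Neither comes with a lower bound. Both choose their subspaces from data, whereas ours are fixed by the known bounds.

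Chaudhuri et al. [6] determine the minimax rate for a bounded scalar mean, and Dong and Ge [7] treat Gaussian means. Cyffers and Ziani [8] study the limits of what personalized budgets can gain. The public/private case with one norm bound is treated in [9], [10]. To our knowledge, no earlier result gives matching bounds for convex optimization when both the budgets and the gradient scales are arbitrary.

Our lower bound uses the score, or fingerprinting, method [20], [21]. It treats the most lenient clients as public, in the spirit of [6]. NestFed builds on iterative localization [12], recursive regularization [22] and uniform stability [23]. The new ingredients are the constraints of Problem 1, a grouping that realizes all of them at once, and a localization step that releases only part of the model (Lemma 2).

## IV. Limits of Learning with Heterogeneous Budgets

### A. Optimal Allocation across Layers

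Think of $I_b$ as the effective sample size with which layer $b$ is learned.

**Problem 1 (Optimal Allocation).** Let $\mathcal I$ be the set of $I\in[0,\infty)^B$ that satisfy
$$\sum_b d_b\,(I_b-t)_+\le E_t^2,\qquad t=1,\dots,n+1. \tag{1}$$
Define $R^2=\min_{I\in\mathcal I}\sum_bL_b^2/I_b$.

**Remark 1.** Constraint $t$ lets the most lenient clients supply about $t$ samples to every coordinate for free. Anything more is paid for from the total budget of the remaining clients.

The problem is convex. Its minimizer satisfies $1\le I_b\le n+1$ and is ordered like the per-coordinate scales $L_b/\sqrt{d_b}$. To see the ordering, suppose that $I_b<I_{b'}$ although $L_b^2/d_b\ge L_{b'}^2/d_{b'}$. Moving both values slightly toward their $d$-weighted mean preserves (1) and lowers the objective.

Capping the budgets at $\sqrt{dn}$ leaves $\mathcal I$ unchanged, so our algorithms may assume that all budgets are finite.

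### B. Lower Bound

**Theorem 1 (Lower Bound for All Algorithms).** Consider any algorithm whose output distributions have KL divergence at most $\mu_i^2/2$ on inputs differing only in $x_i$, for every $i$. This includes all $\boldsymbol\mu$-GDP algorithms.

1. For some population of linear losses satisfying Assumption 1, the excess risk is at least $DR/12$.
2. For estimating the mean of i.i.d. vectors $z_i$ with $\|z_{i,b}\|\le L_b$, the worst-case mean squared error is at least $R^2/576$.

*Proof.* See Appendix A.

## V. Sparsified Federated Learning with Secure Aggregation

### A. Groups and Sparsification Levels

From now on, $I$ denotes the minimizer of Problem 1. We start from the strict end of the client list and open a new group whenever the accumulated budget doubles.

**Lemma 1 (Grouping).** There are $M\le\log_2n$ disjoint groups $\mathcal G_1,\dots,\mathcal G_M$, ordered from strict to lenient, with probability vectors $w^m=(w_i)_{i\in\mathcal G_m}$, numbers $N_m>0$, and thresholds satisfying
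$$\tau_1\ge n+1,\qquad \tau_{m+1}\le\tau_m/2,\qquad \tau_{M+1}=4,$$
such that, for $\mathcal A_m=\{b:I_b>\tau_{m+1}\}$ and $i\in\mathcal G_m$,
$$w_i\le\frac{\mu_i}{N_m},\qquad \|w^m\|^2\le\frac 8{\tau_m},\qquad \sum_{b\in\mathcal A_m}d_bI_b\le128N_m^2. \tag{2}$$

*Proof.* See Appendix B.

**Remark 2.** The groups and weights depend only on the budgets. The masks are nested: $\mathcal A_1\subseteq\dots\subseteq\mathcal A_M$. By Remark 1, $\mathcal A_m$ consists of the $k_m=\sum_{b\in\mathcal A_m}d_b$ coordinates of largest scale. These are top-$k$ masks with smaller $k$ for stricter groups, which is the ordering proposed in [1].

### B. BandFed

In BandFed, group $m$ reports only the band $\mathcal B_m=\{b:\tau_{m+1}<I_b\le\tau_m\}\subseteq\mathcal A_m$. Put $\sigma_b^2=512L_b^2/(d_bI_b)$.

**Algorithm 1: BandFed.** Set $\theta^1=0$. For $r=1,\dots,T$:

1. Each $i\in\mathcal G_m$ computes $w_i\nabla_{\mathcal B_m}f(\theta^r;x_i)$. It adds independent Gaussian noise of variance $2T\sigma_b^2/|\mathcal G_m|$ to each coordinate of each layer $b\in\mathcal B_m$.
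2. The server obtains the group sums by secure aggregation. It concatenates them into $y^r$, with zeros in the layers where $I_b\le4$.
3. The server projects $\theta^r-\eta y^r$ onto $\Theta$ to obtain $\theta^{r+1}$.

Return the average of $\theta^1,\dots,\theta^T$.

**Theorem 2 (Privacy and Accuracy of BandFed).** In both cases below, BandFed is $\mu_i$-GDP for client $i$ against the server together with any set of other clients containing at most half of each group.

1. *Mean estimation.* Run one round with $z_i$ in place of the gradient, where $\|z_{i,b}\|\le L_b$. Then $\mathbb E\|y^1-\mathbb Ez_1\|^2\le1032R^2$.
2. *Generalized linear models.* Let $f(\theta;x)=\ell_x(\langle\theta,z(x)\rangle)$, where $\|z_b(x)\|\le L_b$, each $\ell_x$ is convex, $|\ell_x'|\le1$, and $\ell_x'$ is $\beta$-Lipschitz. With $T=n+1$ and $\eta=D/(33TR)$, the excess risk is at most $63(1+\beta D\|L\|)DR$.

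*Proof.* See Appendix C.

**Remark 3.** The hard losses of Theorem 1 are linear. BandFed is therefore minimax optimal up to a constant in case 1, and in case 2 when $\beta D\|L\|=O(1)$.

For general convex losses there is an obstacle. Different layers average over different clients, so the update need not be the gradient of any function. The stability argument that normally justifies reusing clients then does not apply.

## VI. Nested Sparsification for General Convex Losses

### A. NestFed

NestFed sparsifies the solution instead of the gradient. Each group optimizes all layers internally but releases only those in its mask. The released values anchor these layers through a stronger regularizer. The next group then faces an easier statistical problem, which it can solve with fewer clients.

Below, $H_m$ is the diagonal matrix with entry $h_{m,b}$ on layer $b$.

**Algorithm 2: NestFed.** Given $\lambda>0$, set $h_{1,b}=\lambda$. Let $\Psi_1(\theta)=\frac\lambda2\|\theta\|^2$ on $\Theta$ and $+\infty$ elsewhere. For $m=1,\dots,M$:

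1. Set $\gamma_b=2\min\{I_b,\tau_m\}/\tau_{m+1}$ for $b\in\mathcal A_m$, and $\gamma_b=1$ otherwise. Put
$$h_{m+1,b}=\gamma_bh_{m,b},\qquad a_{m+1}=\sum_b\frac{L_b^2}{h_{m+1,b}},\qquad \gamma=\max_b\gamma_b,\qquad T=\Big\lceil\frac{4\gamma}{\|w^m\|}\Big\rceil .$$
If $\mathcal A_m=\emptyset$, set $\Psi_{m+1}=\Psi_m$ and move to the next group.
2. Let $Q$ be $H_{m+1}-H_m$ restricted to $\mathcal A_m$, and let $c^1=(\arg\min\Psi_m)_{\mathcal A_m}$.
3. For $r=1,\dots,T$, the aggregator of $\mathcal G_m$ computes
$$\theta^r=\arg\min_\theta\ \sum_{i\in\mathcal G_m}w_if(\theta;x_i)+\Psi_m(\theta)+\tfrac12\|\theta_{\mathcal A_m}-c^r\|_Q^2 .$$
It releases $u^r=\theta^r_{\mathcal A_m}+\xi^r$, where $\xi^r$ has independent centered Gaussian coordinates of variance $4Ta_{m+1}/(N_m^2h_{m+1,b})$. The server sets
$$c_b^{r+1}=c_b^r+\eta_r\gamma_b(u_b^r-c_b^r),\qquad \eta_r=\frac2{r+4\gamma}.$$
4. Let $\bar c$ be the average of $c^1,\dots,c^T$ with weights proportional to $r+4\gamma-1$. Set $\Psi_{m+1}(\theta)=\Psi_m(\theta)+\frac12\|\theta_{\mathcal A_m}-\bar c\|_Q^2$.

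Return $\hat\theta=\arg\min\Psi_{M+1}$.

The algorithm solves polynomially many strongly convex programs, which we assume are solved exactly.

### B. Privacy Analysis of NestFed

**Theorem 3 (Privacy of NestFed).** Under Assumption 1, the sequence of all releases by the aggregators is $\boldsymbol\mu$-GDP.

*Proof.* See Appendix D.

### C. Convergence Analysis of NestFed

The key step bounds the cost of anchoring the layers in one mask.

**Lemma 2 (Partial Localization).** Conditionally on $\Psi_m$, and with the quantities of phase $m$,
$$\mathbb E\min(F+\Psi_{m+1})\le\min(F+\Psi_m)+a_{m+1}\Big[3\gamma\|w^m\|^2+\frac{16}{N_m^2}\sum_{b\in\mathcal A_m}d_b\gamma_b\Big].$$

*Proof.* See Appendix D.

The dimensions of the unreleased layers do not appear in this bound, although the loss may couple all layers.

**Theorem 4 (Optimality of NestFed).** Under Assumption 1, let $F_\lambda=F+\frac\lambda2\|\cdot\|^2$. For every $\lambda>0$,
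$$\mathbb EF_\lambda(\hat\theta)-\min_\Theta F_\lambda\le 12500\,R^2/\lambda .$$
With $\lambda=160R/D$, the excess risk is at most $160DR$. Hence the minimax excess risk of $\boldsymbol\mu$-GDP algorithms lies in $[DR/12,\ 160DR]$.

*Proof.* See Appendix E.

**Remark 4.** The proof of the first bound works on any closed convex domain containing $0$. On $\mathbb R^d$ this bound is also optimal up to a constant. For linear losses $-\langle\theta,z\rangle$, the regularized excess risk equals $\mathbb E\|\lambda\hat\theta-\mathbb Ez\|^2/(2\lambda)$, so part 2 of Theorem 1 applies.

The characterization extends to approximate DP and to other gradient sets, at the cost of a logarithmic factor.

**Corollary 1 (Approximate DP).** Under Assumption 1, suppose client $i$ requires $(\epsilon_i,\delta)$-DP, where $\epsilon_i\in(0,1]\cup\{\infty\}$ and $0<\delta\le\min\{1/e,\ \min_i\epsilon_i^2/d\}$. Compute $R$ with $\mu_i=\epsilon_i$. The minimax excess risk lies between $DR/60$ and $320\sqrt{\log(1/\delta)}\,DR$.

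**Corollary 2 (Other Gradient Sets).** Let $K\subset\mathbb R^d$ be known, compact, convex and invariant under sign changes of coordinates. Suppose that $\{(g_j^2)_j:g\in K\}$ is convex, as it is for axis-aligned ellipsoids. Take layers of size one and put
$$R_K^2=\min_{I\in\mathcal I,\ I\ge 1}\ \max_{g\in K}\ \sum_jg_j^2/I_j .$$
For convex losses on $\mathbb R^d$ with subgradients in $K$, the minimax excess risk over $\Theta$ under $\boldsymbol\mu$-GDP lies between $DR_K/12$ and $O(\sqrt{\log n})\,DR_K$.

*Proof.* Both corollaries are proved in Appendix F.

## VII. Comparison with Baselines

### A. Closed Forms

For $t\in[n+1]$, define
$$\rho_t=\min_{S\subseteq[B]}\Bigg[\frac{\sum_{b\in S}\sqrt{d_b}\,L_b}{E_t}+\sqrt{\frac{\sum_{b\notin S}L_b^2}{t}}\ \Bigg],$$
where $0/0=0$.

**Proposition 1 (Explicit Rates).** For all budgets,
$$\tfrac12\max_t\rho_t\le R\le\sqrt{4+2\log_2n}\ \max_t\rho_t .$$
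If $n_0$ clients are public and the others share one budget, then $R$ equals $\|L\|/\sqrt n+\rho_{n_0+1}$ up to universal constants.

*Proof.* See Appendix G.

### B. Separations

A *subsampling algorithm* fixes a common budget $\mu$. It keeps client $i$ with probability $q_i\le\min\{1,\mu_i/\mu\}$, independently of the data, and then runs an arbitrary $\mu$-GDP algorithm on the retained clients. This definition credits sampling with linear amplification. It covers enforcing the smallest budget, dropping all clients below a threshold, and the Gaussian analogue of the mechanism in [3]. The algorithm run on the sample may shape its noise and sparsify in any way.

Let $n>1$ be a sixth power and let $D=1$. Consider two instances.

| Instance | Lenient clients | Budget of the others | $(d_1,L_1)$ | $(d_2,L_2)$ |
|---|---|---|---|---|
| I | $n^{2/3}$ with budget $1$ | $n^{-1/2}$ | $(1,1)$ | $(n^{2/3},n^{-1/6})$ |
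| II | $n^{1/2}$ public | $n^{-1/2}$ | $(1,1)$ | $(n,n^{-1/4})$ |

**Theorem 5 (Polynomial Separations).** On both instances the minimax excess risk is $\Theta(n^{-1/2})$. Even for linear losses:

1. On Instance I, every subsampling algorithm has worst-case excess risk at least $n^{-1/3}/100$.
2. On Instance II, every algorithm that uses only the public clients, or that gives everyone the budget $n^{-1/2}$, has worst-case excess risk $\Omega(n^{-1/4})$.

*Proof.* See Appendix G.

**Remark 5.** Part 2 shows that the conclusion of [9], [10] depends on having a single norm bound. BandFed is optimal for linear losses, so both gains are available with secure aggregation alone. Part 1 concerns a sample drawn once. It makes no claim about methods that resample in every round.

## VIII. Conclusion

For convex losses with known layer-wise gradient bounds and i.i.d. clients, one convex program determines the value of an arbitrary set of privacy budgets. The optimum is attained by letting stricter groups release fewer coordinates, and this can change the exponent of the learning rate. We have not shown that noisy gradient sums alone attain the rate for all convex losses. Unknown gradient scales and non-convex objectives also remain open.

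## Appendix A: Proof of Theorem 1

For a coordinate $j$ in layer $b$, write $G_j=L_b/\sqrt{d_b}$ and $I_j=I_b$. Let $x\in\{\pm1\}^d$ have independent coordinates with means $p_j$, and let $f(\theta;x)=-\sum_jG_jx_j\theta_j$. Assumption 1 holds, and $F(\theta)=-\langle v,\theta\rangle$ with $v_j=G_jp_j$.

*Step 1: information about one client.* Fix $p$ and put $U_i=\mathbb E_p[x_i-p\mid\hat\theta]$. Hoeffding's lemma gives $\log\mathbb E_pe^{\langle s,x-p\rangle}\le\|s\|^2/2$. By the variational formula for KL divergence, every law $\pi$ on the cube therefore satisfies $\|\mathbb E_\pi x-p\|^2\le2\,\mathrm{KL}(\pi\|P_p)$.

Apply this to the law of $x_i$ given $\hat\theta$ and average. Then $\mathbb E_p\|U_i\|^2$ is at most twice the mutual information of $x_i$ and $\hat\theta$. By convexity of KL divergence, that information is at most $\mu_i^2/2$. Hence
$$\mathbb E_p\|U_i\|^2\le\mu_i^2. \tag{3}$$
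This is the only use of privacy.

*Step 2: the resulting allocation is feasible.* Let $J_j(p)=\frac12\mathbb E_p(\sum_iU_{ij})^2$ and $s_{ij}=(\mathbb E_pU_{ij}^2)^{1/2}$. Conditional expectation contracts $L^2$, so $\mathbb E_p(\sum_{i<t}U_{ij})^2\le t-1$. Thus $J_j\le t+(\sum_{i\ge t}s_{ij})^2$. Minkowski's inequality and (3) give
$$\sum_j(J_j-t)_+\le\sum_j\Big(\sum_{i\ge t}s_{ij}\Big)^2\le E_t^2 .$$
By Jensen's inequality, the vector of layer averages of $J$ lies in $\mathcal I$. First-order optimality of $I$ on the convex set $\mathcal I$ now yields
$$\sum_j\frac{G_j^2J_j(p)}{I_j^2}\le\sum_b\frac{L_b^2}{I_b}=R^2\qquad\text{for every }p. \tag{4}$$

*Step 3: the prior.* Draw the $p_j$ independently and uniformly from $[-\delta_j,\delta_j]$, where $\delta_j=\kappa/\sqrt{I_j}$ and $\kappa=1/\sqrt8$. Differentiating the product law gives
$$\partial_{p_j}\mathbb E_p\hat\theta_j=\frac{\mathbb E_p[\hat\theta_j\sum_iU_{ij}]}{1-p_j^2}.$$
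Integrate by parts and use $(\delta_j^2-p_j^2)/(1-p_j^2)\le\delta_j^2$ to obtain
$$\mathbb E[p_j\hat\theta_j]=\mathbb E\Big[\frac{\delta_j^2-p_j^2}2\,\partial_{p_j}\mathbb E_p\hat\theta_j\Big]\le\frac{\delta_j^2}2\,\mathbb E\sqrt{2J_j(p)\,\mathbb E_p\hat\theta_j^2}.$$
Multiply by $G_j$ and sum over $j$. Cauchy–Schwarz, (4) and $\|\hat\theta\|\le D$ give $\mathbb E\langle v,\hat\theta\rangle\le\kappa^2DR/\sqrt2$.

By Jensen's inequality, $\mathbb E\|v\|\ge\big(\sum_j(\mathbb E|v_j|)^2\big)^{1/2}=\kappa R/2$. The average excess risk is therefore
$$D\,\mathbb E\|v\|-\mathbb E\langle v,\hat\theta\rangle\ge\frac{DR}{8\sqrt2}\ge\frac{DR}{12}.$$

For part 2, take $z_{ij}=G_jx_{ij}$. Given an estimate $\hat v$, let $\hat\theta$ maximize $\langle\hat v,\cdot\rangle$ on the unit ball. Then $\|v\|-\langle v,\hat\theta\rangle\le2\|\hat v-v\|$, so $\mathbb E\|\hat v-v\|\ge R/24$. ∎

## Appendix B: Proof of Lemma 1

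Let $\ell^*=\lfloor\log_2n\rfloor-1$. For $0\le\ell\le\ell^*$, let $C_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$, and give each $i\in C_\ell$ the reduced budget $\nu_i=\mu_{2^{\ell+1}}\le\mu_i$. Put $S_\ell=\sum_{k=\ell}^{\ell^*}2^k\mu_{2^{k+1}}$. The budgets are sorted and $n<2^{\ell^*+2}$, so
$$E_{2^{\ell+1}}\le2S_\ell. \tag{5}$$

Set $\ell_0=\ell^*+1$ and $S_{\ell_0}=0$. Let $\ell_m$ be the largest $\ell\ge0$ with $S_\ell>2S_{\ell_{m-1}}$. Let $M$ be the last index for which such an $\ell$ exists, and put $\ell_{M+1}=-1$. Then $\ell_1=\ell^*$ and $M\le\ell^*+1$. Define
$$\mathcal G_m=\bigcup_{\ell_m\le\ell<\ell_{m-1}}C_\ell,\qquad N_m=S_{\ell_m}-S_{\ell_{m-1}},\qquad w_i=\frac{\nu_i}{N_m},\qquad\tau_m=2^{\ell_m+3}.$$
The claims about the thresholds and the first inequality in (2) are immediate.

For $i\in C_\ell\subseteq\mathcal G_m$ we have $N_m\ge2^\ell\nu_i$. Hence $\|w^m\|^2\le\max_iw_i\le2^{-\ell_m}=8/\tau_m$.

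Finally, take $t=\tau_{m+1}/2=2^{\ell_{m+1}+2}$, which lies in $[2,n]$. By (5), the maximality of $\ell_{m+1}$, and $N_m\ge S_{\ell_m}/2$,
$$E_t\le2S_{\ell_{m+1}+1}\le4S_{\ell_m}\le8N_m .$$
For $b\in\mathcal A_m$ we have $I_b\le2(I_b-t)$. So (1) gives $\sum_{b\in\mathcal A_m}d_bI_b\le2E_t^2\le128N_m^2$. ∎

## Appendix C: Proof of Theorem 2

*Privacy.* After the coalition subtracts its own noise, each reported coordinate of layer $b$ retains noise of variance at least $T\sigma_b^2$. By (2), the squared normalized sensitivity of one round to $i\in\mathcal G_m$ is at most
$$\sum_{b\in\mathcal B_m}\frac{4w_i^2L_b^2}{T\sigma_b^2}=\frac{w_i^2}{128T}\sum_{b\in\mathcal B_m}d_bI_b\le\frac{\mu_i^2}T .$$
Composition over the $T$ rounds gives $\mu_i$-GDP.

*Part 1.* A layer $b\in\mathcal B_m$ has sampling variance at most $8L_b^2/\tau_m\le8L_b^2/I_b$. Its noise variance is $2d_b\sigma_b^2=1024L_b^2/I_b$. An unreported layer has squared error at most $L_b^2\le4L_b^2/I_b$. Summing over layers gives the claim.

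*Part 2.* We first prove uniform convergence of gradients, following [24]. Fix $m$, and put $\Lambda^2=\sum_{b\in\mathcal B_m}L_b^2$, $z_i=z(x_i)$ and $\chi=1+\beta D\|L\|$. Let
$$Z_m=\sup_{\theta\in\Theta}\Big\|\sum_{i\in\mathcal G_m}w_i\nabla_{\mathcal B_m}f(\theta;x_i)-\nabla_{\mathcal B_m}F(\theta)\Big\| .$$

Maurer's contraction inequality [25] states the following. If $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$ for all $i,s,s'$, then for independent random signs,
$$\mathbb E\sup_s\sum_i\varepsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,k}\varepsilon_{ik}\phi_{ik}(s).$$
Its hypothesis holds for $s=(\theta,v)$ with $\theta\in\Theta$ and $\|v\|\le1$, and
$$\psi_i=w_i\,\ell'_{x_i}(\langle\theta,z_i\rangle)\langle v,z_{i,\mathcal B_m}\rangle,\qquad \phi_i=\sqrt2\,w_i\big(\beta\Lambda\langle\theta,z_i\rangle,\ \langle v,z_{i,\mathcal B_m}\rangle\big).$$
Together with symmetrization, it gives $\mathbb EZ_m\le4\chi\Lambda\|w^m\|$. Changing $x_i$ moves $Z_m$ by at most $2w_i\Lambda$, so the Efron–Stein inequality gives $\mathrm{Var}\,Z_m\le2\Lambda^2\|w^m\|^2$. Hence $\mathbb EZ_m^2\le25\chi^2\Lambda^2\|w^m\|^2$.

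Write $y^r=\nabla F(\theta^r)+e(\theta^r)+\xi^r$, where $\xi^r$ is the noise. Summing over layers as in part 1 gives $\mathbb E\sup_\theta\|e(\theta)\|^2\le200\chi^2R^2$.

Since $I_b\le n+1=T$, we have $\|L\|^2\le TR^2$, and so $\mathbb E\|y^r\|^2\le1025TR^2$. Let $\theta^*$ minimize $F$ on $\Theta$. The standard regret bound for projected gradient descent gives
$$\mathbb E\frac1T\sum_r\langle y^r,\theta^r-\theta^*\rangle\le\frac{D^2}{2\eta T}+\frac{1025\,\eta TR^2}2\le33DR .$$
The noise $\xi^r$ is centered given the past. The term $e$ contributes at most $2D\sqrt{200}\,\chi R\le30\chi DR$. Convexity of $F$ completes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Lemma 2

Fix a phase $m$ with $\mathcal A=\mathcal A_m\neq\emptyset$, since an empty phase is trivial. Write $\Psi=\Psi_m$, $H=H_m$, $H'=H_{m+1}$, $a=a_{m+1}$, $N=N_m$ and $w=w^m$.

By induction, $\Psi$ is 1-strongly convex in $\|\cdot\|_H$. By Assumption 1 and Cauchy–Schwarz, each loss is $\sqrt a$-Lipschitz in $\|\cdot\|_{H'}$, and hence $\sqrt{\gamma a}$-Lipschitz in $\|\cdot\|_H$. The proof uses the bounds $L_b$ only in this way.

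We need the following standard fact, which comes from adding two strong convexity inequalities.

**(P)** If two closed 1-strongly convex functions have the same domain and their difference is $\kappa$-Lipschitz there, then their minimizers are within distance $\kappa$.

Let $\hat F_x=\sum_{i\in\mathcal G_m}w_if(\cdot;x_i)$, and define
$$\Phi_x(c)=\min_\theta\Big\{\hat F_x(\theta)+\Psi(\theta)+\tfrac12\|\theta_{\mathcal A}-c\|_Q^2\Big\}.$$
Let $\theta_x(c)$ be the minimizer. The objective is 1-strongly convex in $\|\cdot\|_{H'}$. If $x$ and $x'$ differ only at client $i$, then (P) gives
$$\|\theta_x(c)-\theta_{x'}(c)\|_{H'}\le2w_i\sqrt a. \tag{6}$$

**Proof of Theorem 3.** Both $\Psi$ and $c^r$ are functions of earlier releases. By (6) and the choice of noise, each release has GDP parameter at most $w_iN/\sqrt T\le\mu_i/\sqrt T$ for client $i$. Given the past, the releases of other groups do not depend on $x_i$. Composition gives the result. ∎

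**Proof of Lemma 2.**

*Step 1: the server runs stochastic gradient descent on $\Phi_x$.* On $\mathcal A$, let
$$A=(H^{-1}+Q^{-1})^{-1}=HQ(H')^{-1}.$$
Let $\varphi(u)$ be the minimum of $\hat F_x+\Psi$ subject to $\theta_{\mathcal A}=u$. This function is closed and 1-strongly convex in $\|\cdot\|_H$, and $\Phi_x$ is its Moreau envelope in the metric $Q$. Therefore
$$\nabla\Phi_x(c)=Q\big(c-\theta_x(c)_{\mathcal A}\big),\qquad\min\Phi_x=\min(\hat F_x+\Psi),$$
and $\Phi_x$ is 1-smooth in $\|\cdot\|_Q$.

The conjugate $\Phi_x^*=\varphi^*+\frac12\|\cdot\|_{Q^{-1}}^2$ is 1-smooth in $\|\cdot\|_{A^{-1}}$. Since $Q\preceq\gamma A$, it follows that $\Phi_x$ is 1-strongly convex and $\gamma$-smooth in $\|\cdot\|_A$.

On layer $b$, the diagonal entries satisfy
$$Q/A=\gamma_b,\qquad Q^2/A=(\gamma_b-1)H',\qquad Q^2/H'=(\gamma_b-1)A. \tag{7}$$
The server's update is thus
$$c^{r+1}=c^r-\eta_rA^{-1}\big(\nabla\Phi_x(c^r)-Q\xi^r\big).$$
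By (7), $\mathbb E\|Q\xi^r\|^2_{A^{-1}}\le TV$, where $V=4aN^{-2}\sum_{b\in\mathcal A}d_b\gamma_b$.

*Step 2: optimization error.* We use the weighted averaging argument of [26]. Fix $x$ and let $c^*$ minimize $\Phi_x$. Put $\Delta_r=\mathbb E\|c^r-c^*\|_A^2$ and $e_r=\mathbb E\Phi_x(c^r)-\Phi_x(c^*)$. Strong convexity, smoothness and $\eta_r\le1/(2\gamma)$ give
$$\Delta_{r+1}\le(1-\eta_r)\Delta_r-2\eta_re_r+2\gamma\eta_r^2e_r+\eta_r^2TV\le(1-\eta_r)\Delta_r-\eta_re_r+\eta_r^2TV .$$
With $s=r+4\gamma$, this implies
$$(s-1)e_r\le\tfrac12(s-1)(s-2)\Delta_r-\tfrac12s(s-1)\Delta_{r+1}+2TV .$$
The sum over $r$ telescopes, and the weights $s-1$ add up to at least $T^2/2$. Hence
$$\mathbb E\Phi_x(\bar c)-\min\Phi_x\le16\gamma^2\Delta_1/T^2+4V .$$

The points $c^1$ and $c^*$ are the restrictions to $\mathcal A$ of the minimizers of $\Psi$ and $\hat F_x+\Psi$. By (P) and $A\preceq H$, we get $\Delta_1\le\gamma a$. The choice of $T$ now gives
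$$\mathbb E\Phi_x(\bar c)\le\min(\hat F_x+\Psi)+\gamma a\|w\|^2+4V. \tag{8}$$

*Step 3: stability.* Run the phase with the same noise on inputs $x,x'$ that differ at client $i$. By (6) and (7), for every $c$,
$$\|\nabla\Phi_x(c)-\nabla\Phi_{x'}(c)\|_{A^{-1}}\le\zeta:=2w_i\sqrt{(\gamma-1)a}.$$
Since $\eta_r\le1/\gamma$, the map $c\mapsto c-\eta_rA^{-1}\nabla\Phi_x(c)$ contracts $\|\cdot\|_A$ by the factor $1-\eta_r$. The two runs start at the same point, so by induction they stay within distance $\zeta$. The same holds for their averages $\bar c$ and $\bar c'$.

Changing $c$ changes the inner objective by an affine function of $\theta$. So (P) and (7) give
$$\|\theta_x(\bar c)-\theta_x(\bar c')\|_{H'}\le\|Q(\bar c-\bar c')\|_{(H')^{-1}}\le\sqrt{\gamma-1}\;\zeta .$$
Adding (6), the unreleased point $\tilde\theta=\theta_x(\bar c)$ moves by at most $2\gamma w_i\sqrt a$ in $\|\cdot\|_{H'}$.

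*Step 4: generalization.* The groups are disjoint, so the data of $\mathcal G_m$ are i.i.d. from $P$ given $\Psi$. Let $\tilde\theta^{(i)}$ be computed with $x_i$ replaced by a fresh sample. By Step 3,
$$\mathbb E\big[F(\tilde\theta)-\hat F_x(\tilde\theta)\big]=\sum_iw_i\,\mathbb E\big[f(\tilde\theta^{(i)};x_i)-f(\tilde\theta;x_i)\big]\le2\gamma a\|w\|^2 .$$
Consequently,
$$\mathbb E\min(F+\Psi_{m+1})\le\mathbb E(F+\Psi_{m+1})(\tilde\theta)\le\mathbb E\Phi_x(\bar c)+2\gamma a\|w\|^2 .$$
Combining this with (8) and $\mathbb E\min(\hat F_x+\Psi)\le\min(F+\Psi)$ proves the lemma. ∎

## Appendix E: Proof of Theorem 4

In phase $m$ we have $\gamma\le2\tau_m/\tau_{m+1}$, and $\gamma_b\le2I_b/\tau_{m+1}$ on $\mathcal A_m$. By (2), the bracket in Lemma 2 is at most $(48+4096)/\tau_{m+1}$. Hence
$$\mathbb E\min(F+\Psi_{M+1})\le\min_\Theta F_\lambda+4144\sum_{m=1}^M\frac{a_{m+1}}{\tau_{m+1}}. \tag{9}$$

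Let $m(b)$ be the first phase whose mask contains $b$, or $M+1$ if there is none. In either case $I_b\le\tau_{m(b)}$. By induction on $m$,
$$h_{m+1,b}\,\tau_{m+1}=\begin{cases}\lambda\tau_{m+1}\ \ge\ \lambda\,2^{m(b)-m-1}I_b,&m<m(b),\\[2pt] \lambda\,2^{m-m(b)+1}I_b,&m\ge m(b).\end{cases} \tag{10}$$
Summing the two geometric series for each layer gives $\sum_ma_{m+1}/\tau_{m+1}\le3R^2/\lambda$. Since $\tau_{M+1}=4$, (10) also gives $a_{M+1}\le4R^2/\lambda$.

The output $\hat\theta$ minimizes $\Psi_{M+1}$. For $\theta\in\Theta$ at distance $s$ from $\hat\theta$ in $\|\cdot\|_{H_{M+1}}$,
$$(F+\Psi_{M+1})(\theta)-(F+\Psi_{M+1})(\hat\theta)\ge\tfrac12s^2-\sqrt{a_{M+1}}\,s\ge-\tfrac12a_{M+1}.$$
Since $\Psi_{M+1}\ge\Psi_1$, inequality (9) gives
$$\mathbb EF_\lambda(\hat\theta)-\min_\Theta F_\lambda\le(3\cdot4144+2)R^2/\lambda\le12500R^2/\lambda .$$
The excess risk for $F$ is at most this quantity plus $\lambda D^2/2$. At $\lambda=160R/D$ the total is below $160DR$. Theorem 1 supplies the lower bound. ∎

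## Appendix F: Proofs of the Corollaries

**Corollary 1.** Let $\kappa\ge1$. If $I$ is feasible for the budgets $\kappa\boldsymbol\mu$, then $I/\kappa^2$ is feasible for $\boldsymbol\mu$. Thus $R(\boldsymbol\mu)\le\kappa R(\kappa\boldsymbol\mu)$. The upper bound follows by running NestFed with $\mu_i=\epsilon_i/(2\sqrt{\log(1/\delta)})$.

For the lower bound we replace (3), in the manner of [20]. Fix $i$ with $\epsilon_i\le1$ and put $W=\mathbb E_p\|U_i\|^2$. Let $Z=\langle U_i,x_i-p\rangle$ and $Z'=\langle U_i,x_i'-p\rangle$, where $x_i'$ is an independent copy of $x_i$. Then $\mathbb EZ=W$, $\mathbb EZ'=0$ and $\mathbb EZ'^2\le W$, and both variables are bounded by $4d$ in absolute value.

The laws of $Z$ and $Z'$ are $(\epsilon_i,\delta)$-indistinguishable. Integrating the tails of their positive and negative parts gives
$$W\le e^{\epsilon_i}\mathbb EZ'_+-e^{-\epsilon_i}\mathbb EZ'_-+8d\delta\le\sinh(\epsilon_i)\sqrt W+8d\delta .$$
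So $\sqrt W\le\sinh\epsilon_i+\sqrt{8d\delta}\le5\epsilon_i$. Appendix A now gives excess risk at least $DR(5\boldsymbol\epsilon)/12\ge DR(\boldsymbol\epsilon)/60$. ∎

**Corollary 2.** We use the hardest-rectangle argument of [27], [28]. The function $\sum_jg_j^2/I_j$ is linear in $(g_j^2)_j$ and convex in $I$. By the minimax theorem, some $g\in K$ has $R=R_K$ for the bounds $L_j=|g_j|$. Appendix A remains valid when some $L_j$ vanish, provided we choose a minimizer with $I\ge1$. Its hard losses have gradients $(\pm g_j)_j\in K$, which proves the lower bound.

For the upper bound, note that Lemma 1 holds for every $I\in\mathcal I$. Run NestFed with the $I$ that defines $R_K$ and with $a_{m+1}=\max_{g\in K}\|g\|^2_{H_{m+1}^{-1}}$. Appendix D is unchanged, and (10) gives $a_{m+1}/\tau_{m+1}\le R_K^2/\lambda$ in every phase. The excess risk is therefore at most $(4144M+2)R_K^2/\lambda+\lambda D^2/2$. Optimize $\lambda$ and use $M\le\log_2n$. ∎

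## Appendix G: Proofs for Section VII

**Proposition 1.** Fix $t$ and let $S=\{b:I_b>2t\}$. By (1), $\sum_{b\in S}d_bI_b\le2E_t^2$. Cauchy–Schwarz then gives
$$R^2\ge\frac{\big(\sum_{b\in S}\sqrt{d_b}L_b\big)^2}{2E_t^2}+\frac{\sum_{b\notin S}L_b^2}{2t}\ge\frac{\rho_t^2}4 .$$

Conversely, let $S$ attain $\rho_t$. Define $I^{(t)}_b=t$ for $b\notin S$, and
$$I_b^{(t)}=t+\frac{E_t^2\,L_b/\sqrt{d_b}}{\sum_{b'\in S}\sqrt{d_{b'}}L_{b'}}\qquad\text{for }b\in S .$$
This vector satisfies constraint $t$ and has objective value at most $\rho_t^2$.

Let $\mathcal T$ consist of $n+1$ and the powers of two up to $n$. For every $t\in[n+1]$, some $t'\in\mathcal T$ lies in $[t,2t]$, and $E_{t'}\le E_t$. So the coordinate-wise minimum $\frac12\min_{t'\in\mathcal T}I^{(t')}$ is feasible. Hence $R^2\le2\sum_{t'\in\mathcal T}\rho_{t'}^2$, and $|\mathcal T|\le2+\log_2n$.

In the public/private case, the lower bound follows from $t=n_0+1$ and $t=n+1$. For the upper bound, use the vector $\frac14\min\{I^{(n_0+1)},n\}$. The constraints with $t\le n_0$ or $t\ge n/4$ hold trivially. The others hold because there $E_t\ge\frac34E_{n_0+1}$. Thus $R^2\le4\rho_{n_0+1}^2+4\|L\|^2/n$. ∎

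**Theorem 5.** Both instances have $R\ge(n+1)^{-1/2}$, because $I_1\le n+1$.

*Instance I.* Put $k=n^{2/3}$. We check that $(n/8,k/8)$ is feasible.

- For $t\ge n/8$, the left side of (1) vanishes.
- For $k/8\le t<n/8$, it is at most $n/8$, while $E_t\ge\frac78\sqrt n$.
- For $t<k/8$, it is at most $n/8+k^2/8\le k^2/4$, while $E_t\ge\frac78k$.

Hence $R^2\le16/n$.

A subsampling algorithm keeps at most $k+\sqrt n/\mu$ clients in expectation. With probability at least $1/2$ it keeps at most $n'=\lfloor2k+2\sqrt n/\mu\rfloor$. Conditioned on this event, it is a data-independent mixture of $\mu$-GDP algorithms on $n'$ i.i.d. clients, so Theorem 1 applies to it. Let $R'$ be the value of Problem 1 for $n'$ clients with budget $\mu$.

- If $\mu\ge\sqrt n/k$, then $n'\le4k$. Every feasible vector has $I_1\le5k$, so $R'^2\ge n^{-2/3}/5$.
- If $\mu<\sqrt n/k$, then $n'\mu\le4\sqrt n$. Constraint $t=1$ gives $I_2\le1+16n/k\le17n^{1/3}$, so $R'^2\ge n^{-2/3}/17$.

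The worst-case excess risk is at least $R'/24\ge n^{-1/3}/100$.

*Instance II.* Proposition 1 with $S=\{1\}$ gives $R=O(n^{-1/2})$. Using only the public clients forces $I_1\le\sqrt n+1$. Giving everyone the budget $n^{-1/2}$ makes $E_1^2=n$, which forces $I_2\le2$. In both cases Theorem 1 gives excess risk $\Omega(n^{-1/4})$. ∎
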